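\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\K}{\mathcal{K}_\gamma}
\newcommand{\RB}{\mathcal{R}_{\mathbb{B}}}

\title{Inverse Concave-Utility Reinforcement Learning\\ from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the equivalence, due to \c{C}elikok, van de Meent and Oliehoek, between inverse concave-utility reinforcement learning and inverse game theory in mean-field games. Its proof passes through a theorem on mean-field equilibria, which in turn quotes the optimality conditions of concave programming. We replace this chain with one identity, proved in a few lines from the definition of concavity: the expert's exploitability is the supremum of the gain in utility per unit of deviating mass. Both directions of the equivalence are read off at once. We also prove directly that gradient descent-ascent finds an $\epsilon$-feasible reward in $O(1/\epsilon^2)$ iterations. The earlier derivation of this bound needs a convex-concave payoff, which the stated assumptions do not provide. Ours uses only those assumptions.
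\end{abstract}

\section{Introduction}
\label{sec:intro}

In this work, we give a short and self-contained proof of the main result of \c{C}elikok et al.~\cite{celikok} on \emph{inverse concave-utility reinforcement learning} (I-CURL). An agent in concave utility reinforcement learning (CURL) maximises a concave function $F$ of its occupancy measure, a model that covers exploration, imitation and several kinds of bounded rationality \cite{hazan,zahavy,geist}. The inverse problem asks which objectives explain an observed expert. The answer in \cite{celikok} is that $F$ does so exactly when the expert has zero exploitability in the mean-field game with reward $\nabla F$. Table~\ref{tbl:routes} lists this result and its two companions.

\begin{table}[h]
\centering
\small
\caption{The results of \cite{celikok} and what their proofs rest on.}
\label{tbl:routes}
\begin{tabular}{@{}p{0.27\linewidth}p{0.38\linewidth}p{0.27\linewidth}@{}}
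\toprule
\emph{Result} & \emph{Earlier route} & \emph{This paper}\\
\midrule
Feasible set (Prop.~8) & Theorem 1 of \cite{geist}, which quotes the first-order optimality conditions & Identity \eqref{eq:identity}\\
Saddle point (Prop.~10) & Stated by analogy with \cite{goktas} & Non-negativity of $\phi$\\
$O(1/\epsilon^2)$ bound (Cor.~12) & Theorem 3.2 of \cite{goktas} on convex-concave games, under a stronger hypothesis & One telescoping sum\\
\bottomrule
\end{tabular}
\end{table}

Picture a commuter with two routes to work. The first pays $1$ and the second pays $0$, but departing from the habit of using them equally takes effort. If the first is taken with frequency $p$, the utility is $p-2(p-\frac12)^2$, so the commuter settles on $p=\frac34$. Now regard the commuter's days as a population, and let a fraction $\lambda$ of them switch to another behaviour. Optimality says that no switch raises the utility. Equilibrium says that the gain per switched day is not positive in the limit $\lambda\to0$. These are the same demand, because diminishing returns make the gain per switched day largest in that limit. Our proof is this observation in symbols.

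Section~\ref{sec:background} fixes the definitions, and section~\ref{sec:icurl} proves the results without using any external theorem beyond basic calculus. The ingredients are classical, and section~\ref{sec:related} says where each comes from.

\section{Background}
\label{sec:background}

\subsection{Concave Utility Reinforcement Learning}

Fix finite sets of states $\mathcal S$ and actions $\mathcal A$, a transition kernel $T$, an initial distribution $\mu_0$ and a discount $\gamma\in[0,1)$. Norms are Euclidean unless marked otherwise.

\begin{definition}[Occupancy Measures]
A memoryless policy $\pi$ has occupancy measure $d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi(S_t=s,A_t=a)$. The set $\K$ consists of the vectors $d\ge0$ such that
\begin{equation}
\sum_a d(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}T(s\mid s',a')\,d(s',a')\qquad\text{for all }s\in\mathcal S.
\label{eq:flow}
\end{equation}
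\end{definition}

The constraints are linear, and summing them gives $\sum_{s,a}d(s,a)=1$. Hence $\K$ is a compact convex set of probability vectors. Given a concave $F:\K\to\mathbb R$, a policy $\pi$ is \emph{optimal for $F$} if $d^\pi$ maximises $F$ over $\K$. This is the formulation of \cite{celikok}. It agrees with maximising over policies, by the standard argument reproduced in appendix~\ref{apn:flow}.

\subsection{CURL as Mean-field Games}

In a mean-field game (MFG) on these dynamics, the reward $R(s,a,d)$ also depends on the occupancy measure $d$ of a population.

\begin{definition}[Exploitability and Equilibrium]
The exploitability of $\pi$ is
\[
\phi(\pi;R)=\max_{d\in\K}\,\langle d-d^\pi,\;R(\cdot,\cdot,d^\pi)\rangle .
\]
The pair $(\pi,d^\pi)$ is a mean-field Nash equilibrium (MFNE) when $\phi(\pi;R)=0$.
\end{definition}

The \emph{CURL-MFG} of $F$ has reward $R(\cdot,\cdot,d)=\nabla F(d)$, so its definition presupposes a gradient. We need the gradient only at the occupancy measure $d^E$ of the expert $\pi^E$, and only in the weak sense that
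\begin{equation}
\lim_{\lambda\downarrow0}\frac{F(d_\lambda)-F(d^E)}{\lambda}=\langle d-d^E,\nabla F(d^E)\rangle
\quad\text{for all }d\in\K,\qquad d_\lambda\triangleq(1-\lambda)d^E+\lambda d .
\label{eq:gradient}
\end{equation}
The point $d^E$ may lie on the boundary of $\K$, and the expert need not visit every state.

\subsection{Inverse Reinforcement Learning and Inverse Game Theory}

Standard inverse reinforcement learning (IRL) calls $r\in\mathbb R^{\mathcal S\times\mathcal A}$ feasible if the advantage $Q^{\pi^E}_r(s,a)-V^{\pi^E}_r(s)$ is nowhere positive \cite{ng,metelli}. I-CURL asks for the rewards $\nabla F$ of the concave utilities for which $\pi^E$ is optimal. An inverse game theory (IGT) problem $\mathbb B$ consists of the dynamics and a pair $(\pi^E,d^E)$ that is an MFNE for some unknown reward. Its solution is the set
\[
\RB=\{R\in\mathbb R^{\mathcal S\times\mathcal A\times\K}\mid\phi(\pi^E;R)=0\}.
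\]

\section{Inverse Game Theory for CURL}
\label{sec:icurl}

The commuter already shows why the standard feasible set is inadequate, which is Lemma~7 of \cite{celikok}.

\begin{lemma}
There is a concave utility, consisting of a reward $r^*$ and a penalty, whose optimal policy does not have $r^*$ among its standard feasible rewards.
\end{lemma}

\begin{proof}
Take one state, two actions, $r^*=(1,0)$ and $F(d)=\langle d,r^*\rangle-\|d-(\frac12,\frac12)\|^2$. The maximiser is $d^E=(\frac34,\frac14)$. Under $r^*$ the first action has advantage $1-\frac34>0$.
\end{proof}

Here $\nabla F(d^E)=(\frac12,\frac12)$, so the same expert has zero exploitability in the CURL-MFG.

\subsection{The Feasible Reward Set from One Identity}

\begin{theorem}[Feasible Reward Set for I-CURL]
\label{thm:main}
Let $F$ be concave and let $R(\cdot,\cdot,d^E)=\nabla F(d^E)$. For every policy $\pi^E$ with occupancy measure $d^E$,
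\begin{equation}
\phi(\pi^E;R)=\sup_{d\in\K,\;0<\lambda\le1}\frac{F(d_\lambda)-F(d^E)}{\lambda}.
\label{eq:identity}
\end{equation}
Consequently, $\pi^E$ is optimal for $F$ if and only if $R\in\RB$.
\end{theorem}

\begin{proof}
For $0<\kappa\le\lambda\le1$ we have $d_\kappa=(1-\frac\kappa\lambda)d^E+\frac\kappa\lambda d_\lambda$, so concavity gives
\[
\frac{F(d_\kappa)-F(d^E)}{\kappa}\ge\frac{F(d_\lambda)-F(d^E)}{\lambda}.
\]
The supremum over $\lambda$ is therefore the limit \eqref{eq:gradient}, and maximising over $d$ gives \eqref{eq:identity}. The points $d_\lambda$ range over exactly $\K$, which contains $d^E$. So the right side of \eqref{eq:identity} is zero if and only if no point of $\K$ has a larger utility than $d^E$.
\end{proof}

This is the main result of \cite{celikok}. Taking $\lambda=1$ in \eqref{eq:identity} also shows that an expert with exploitability at most $\epsilon$ is $\epsilon$-optimal for $F$.

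The set $\RB$ contains rewards that are not gradient fields, but membership depends only on the value at $d^E$, and there every member is a gradient. Indeed, for $R\in\RB$ the concave utility $\langle d,R(\cdot,\cdot,d^E)\rangle-\|d-d^E\|^2$ has gradient $R(\cdot,\cdot,d^E)$ at $d^E$, which is its unique maximiser.

\subsection{Computing a Feasible Reward}

The remaining results concern a parameterised family of rewards. The two assumptions below are Assumptions~9 and~11 of \cite{celikok}.

\begin{assumption}[Convex parameterisation]
\label{assm:param}
The rewards are $R(\cdot,\cdot,\cdot\,;\theta)$ for $\theta$ in a non-empty compact convex set $\Theta\subset\mathbb R^m$. We write $\theta^*\in\Theta$ for the parameter of the unknown reward that makes the expert an MFNE.
\end{assumption}

We identify $\RB$ with a subset of $\Theta$ and abbreviate
\[
r(\theta)=R(\cdot,\cdot,d^E;\theta),\qquad U(\theta,d)=\langle d-d^E,r(\theta)\rangle,\qquad \phi(\theta)=\max_{d\in\K}U(\theta,d).
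\]

\begin{proposition}
\label{prop:saddle}
Under assumption~\ref{assm:param}, $\RB$ is the set of $\theta$ solving $\min_{\theta\in\Theta}\max_{d\in\K}U(\theta,d)$.
\end{proposition}

\begin{proof}
Since $\phi(\theta)\ge U(\theta,d^E)=0=\phi(\theta^*)$, the minimisers of $\phi$ are its zeros.
\end{proof}

\begin{assumption}[Convex exploitability and smoothness]
\label{assm:convex}
The function $\phi$ is convex on $\Theta$, and each coordinate of $r$ has an $\ell$-Lipschitz gradient on $\Theta$.
\end{assumption}

At this point \cite{celikok} concludes that $U$ is convex-concave and applies a theorem of Goktas et al.~\cite{goktas}, which requires $U(\cdot,d)$ to be convex for every $d$. That conclusion does not follow. Take one state, three actions, an expert who always plays the first, and $r(\theta)=(0,\theta,\theta-\theta^2)$ on $\Theta=[0,1]$. Then $\phi(\theta)=\theta$ and both assumptions hold, yet $U(\theta,(0,0,1))=\theta-\theta^2$ is strictly concave.

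The bound is nevertheless true, and it needs no theory of convex-concave games. The adversarial inverse multi-agent planning (AIMP) algorithm of \cite{goktas} is simultaneous projected gradient descent-ascent on $U$, with the step sizes as inputs. We choose them to be $\eta$ and $\eta^{-2}$:
\begin{equation}
\theta_{t+1}=\Pi_\Theta(\theta_t-\eta g_t),\qquad
d_{t+1}=\Pi_{\K}\bigl(d_t+\eta^{-2}r(\theta_t)\bigr),\qquad
g_t\triangleq\nabla_\theta U(\theta_t,d_t).
\label{eq:aimp}
\end{equation}
Because $U$ is affine in $d$, one long ascent step is almost a best response, and only the sequence $\theta_t$ has to be followed. Let $D$ be the diameter of $\Theta$. Let $G$ be the maximum of $\|\nabla_\theta U\|$ on the compact set $\Theta\times\K$, and put $c=1+2\ell D(D+G)+G^2$.

\begin{proposition}
\label{prop:aimp}
Under assumptions~\ref{assm:param} and~\ref{assm:convex}, let $N\ge1$ and run \eqref{eq:aimp} with $\eta=N^{-1/2}$ from any point of $\Theta\times\K$. The average $\bar\theta=\frac1N\sum_{t=0}^{N-1}\theta_t$ satisfies
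\[
\phi(\bar\theta)\le\frac{D^2+G^2+2c}{2\sqrt N}.
\]
Hence AIMP finds a parameter with exploitability at most $\epsilon$ in $O(1/\epsilon^2)$ iterations.
\end{proposition}

\begin{proof}
Expanding the square in the definition of the projection shows that $d_{t+1}$ maximises $U(\theta_t,d)-\frac{\eta^2}{2}\|d-d_t\|^2$ over $\K$. Probability vectors are at squared distance at most $2$, so
\[
U(\theta_t,d_{t+1})\ge\phi(\theta_t)-\eta^2 .
\]
At $z=(1-\eta)\theta_t+\eta\theta^*$, the convexity of $\phi$ gives
\[
U(z,d_{t+1})\le\phi(z)\le(1-\eta)\phi(\theta_t).
\]
Subtract and divide by $\eta$. By the mean value theorem, some $\xi$ on the segment from $\theta_t$ to $z$ satisfies
\[
\langle\nabla_\theta U(\xi,d_{t+1}),\,\theta_t-\theta^*\rangle\ge\phi(\theta_t)-\eta .
\]
On the left we now replace first $\xi$ and then $\theta_t$ by $\theta_{t+1}$. Projections onto convex sets do not increase distances, so $\|\theta_{t+1}-\theta_t\|\le\eta G$ and $\|\theta_{t+1}-\xi\|\le\eta(D+G)$. Also $\nabla_\theta U(\cdot,d)$ is $2\ell$-Lipschitz, since $\|d-d^E\|_1\le2$. The two replacements thus cost at most $2\ell\eta(D+G)D$ and $\eta G^2$, leaving
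\[
\langle g_{t+1},\,\theta_{t+1}-\theta^*\rangle\ge\phi(\theta_t)-c\eta .
\]
It follows that
\[
\|\theta_{t+2}-\theta^*\|^2\le\|\theta_{t+1}-\eta g_{t+1}-\theta^*\|^2
\le\|\theta_{t+1}-\theta^*\|^2-2\eta\,\phi(\theta_t)+(G^2+2c)\eta^2 .
\]
Summing over $t=0,\dots,N-1$ and using $N\eta^2=1$ gives $2\eta\sum_t\phi(\theta_t)\le D^2+G^2+2c$. Finally, $\phi(\bar\theta)\le\frac1N\sum_t\phi(\theta_t)$ by convexity.
\end{proof}

\section{Related Works}
\label{sec:related}

The I-CURL problem, its feasible set, the saddle-point form and the statement of the iteration bound are due to \c{C}elikok et al.~\cite{celikok}. The closest earlier proof is that of Geist et al.~\cite[Theorem~1]{geist}, who identify CURL optima with equilibria by rewriting the first-order optimality conditions, and who trace the idea to potential mean-field games. The monotonicity of difference quotients used in theorem~\ref{thm:main} is classical \cite[Theorem~23.1]{rockafellar}. The case $\lambda=1$ of \eqref{eq:identity} is the familiar bound by the Frank--Wolfe gap \cite{jaggi}. Imputing a convex objective from optimality conditions is an established method in inverse optimisation \cite{keshavarz,bertsimas}.

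AIMP comes from Goktas et al.~\cite{goktas}, and proposition~\ref{prop:saddle} is the mean-field analogue of their Theorem~3.1. Subgradient methods driven by best responses have been used for IRL \cite{ratliff}, inverse optimisation \cite{barmann} and inverse games \cite{feik}, and approximate best responses are treated in \cite{zattoni}. The telescoping sum in our last proof is the standard one for such methods. Lin et al.~\cite{lin} analyse descent-ascent with unequal step sizes for general nonconvex-concave payoffs, and reach an $\epsilon$-stationary point in $O(\epsilon^{-6})$ iterations. That a long proximal step imitates a greedy step is also known from policy optimisation \cite{xiao}. Proposition~\ref{prop:aimp} combines these ideas in a setting where only the maximum $\phi$ is convex.

\section{Discussion}

The proof in \cite{geist} is short, but its first step quotes the optimality conditions, and these are the desired equivalence in different notation. Their usual proof establishes the tangent inequality, uses it for sufficiency, and argues separately by contradiction for necessity \cite[\S3.1.3 and \S4.2.3]{boyd}. Theorem~\ref{thm:main} applies the definition of concavity once and has no separate directions. Since the earlier route was already elementary, this saving is modest: it reorganises classical convex analysis and adds no new principle to it. The larger change is in the iteration bound, where a direct calculation replaces the appeal to convex-concave games and removes the hypothesis that this appeal needed.

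\paragraph{Limitations and Future Work.}
As in \cite{celikok}, the dynamics are known and $F$ must have a gradient at the expert. An arbitrary supergradient will not do. With one state and two actions, $(\frac12,\frac12)$ maximises $\min(d_1,d_2)$, yet it has exploitability $\frac12$ under the supergradient $(1,0)$. Corollary~12 of \cite{celikok} does not specify step sizes. Ours differ from the equal ones analysed in \cite{goktas}, and we make no claim about equal step sizes under assumption~\ref{assm:convex}. We also leave aside the finite-sample question raised in \cite{celikok}; Liao et al.~\cite{liao} give such guarantees for entropy-regularised games with linear rewards.

\section{Conclusion}

For a concave utility, exploitability is the supremum of the gain per unit of deviating mass. It therefore vanishes exactly at the optimal policies, which is why inverse CURL and inverse game theory have the same solutions. When the exploitability is convex in the parameters of a smooth reward, descent-ascent with a long ascent step finds an $\epsilon$-feasible reward in $O(1/\epsilon^2)$ iterations.

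\appendix

\section{Appendix}

\subsection{The Connection between Policies and the Set $\mathcal K_\gamma$}
\label{apn:flow}

For completeness we recall the textbook proof that $\K=\{d^\pi\mid\pi\text{ memoryless}\}$. Given $\pi$, define the row vector $m_\pi(s,a)=\mu_0(s)\pi(a\mid s)$ and the stochastic matrix $P_\pi\bigl((s',a'),(s,a)\bigr)=T(s\mid s',a')\pi(a\mid s)$. As $\gamma<1$, the equation
\begin{equation}
x=(1-\gamma)m_\pi+\gamma xP_\pi
\label{eq:fixed}
\end{equation}
has the unique solution $(1-\gamma)\sum_{t\ge0}\gamma^tm_\pi P_\pi^t=d^\pi$. Summing \eqref{eq:fixed} over actions gives \eqref{eq:flow}, so $d^\pi\in\K$.

Conversely, let $d\in\K$. Choose $\pi$ with $d(s,a)=\pi(a\mid s)\sum_b d(s,b)$, arbitrary at states where the sum vanishes. Multiplying \eqref{eq:flow} by $\pi(a\mid s)$ shows that $d$ solves \eqref{eq:fixed}. Hence $d=d^\pi$.

\end{document}
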